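# DECONVOLUTION OF A DENSITY AND ITS DERIVATIVES UNDER ONE-SIDED SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

Since the work of Carroll and Hall (1988) and Fan (1991), much has been learned about estimating a density $f$ and its derivative $g=f^{(\nu)}$ from $Z_j=X_j+Y_j$, $j=1,\dots,n$. Here all variables are independent, $X_j\sim f$, and the errors $Y_j$ have known characteristic functions $\phi_j$. The classical pointwise rates assume that $f$ is smooth on both sides of the point.

For error-free data, Blum and Susarla (1977) showed that a Fourier inversion estimator needs a Lipschitz condition on one side only, at an arbitrarily small loss in the exponent of the rate. In their setting a one-sided kernel removes the loss. Errors, however, suppress the high frequencies, and a kernel cannot be both one-sided and band-limited. We show that a loss can then be unavoidable for every estimator, and we determine it.

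Let $s=m+\alpha$ with $m$ an integer, $0<\alpha\le1$ and $0\le\nu\le m$, and let $0\le r<s$. Put $[f]_T=\sup_{y\ne z\in T}|f^{(m)}(y)-f^{(m)}(z)|/|y-z|^\alpha$. Let $\|f\|_r$ be the usual Hölder norm of order $r$ on the line, $\|f\|_0$ being the supremum norm. For given $L,B>0$ we assume

(A1) $\qquad [f]_{[0,1]}\le L,\qquad \|f\|_r\le B.$

For $r=0$, only boundedness is assumed to the left of the origin. For $0\le x\le\frac12$ let
$$\mathcal R(x)=\inf_{\hat g}\ \sup_f\ \big(E[(\hat g-g(x))^2]\big)^{1/2},$$
where $\hat g$ ranges over all estimators and $f$ over all densities satisfying (A1). Derivatives at $0$ are taken from the right.

The errors need not be identically distributed. They must satisfy a regularity condition, (A2) below, which covers normal, symmetric stable, gamma and Laplace errors. They determine a cut-off frequency $M$, for which $M^{\nu-s}$ is the classical rate, and a length $D$, which is a truncated logarithmic integral. As $M\to\infty$ we obtain the following.

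1. The order of $\mathcal R(x)$ is given by one explicit formula, uniformly in $x$ and in the errors (Theorem 3.1). In particular $\mathcal R(0)\asymp(M^{-1}+D)^{s-\nu}$.
2. For i.i.d. errors with $|\phi|$ positive and nonincreasing, and (A2) holding with $I=n|\phi|^2$, the classical rate survives at $0$ if and only if $\inf_t|\phi(2t)/\phi(t)|>0$ (Theorem 3.2).
3. If $MD\to\infty$ and $\limsup x/D<1$, then $\mathcal R(x)$ is asymptotic to the worst error of Taylor extrapolation from $D$ to $x$ (Theorem 3.3). The risk is thus what it would be if $f$ were known on $[D,1]$ and unobserved on $[0,D)$.
4. For supersmooth errors (condition (A3)) and $x/D\to\kappa\in(1,\infty)$, the classical rate returns. Its exact constant corresponds to the reduced cut-off $M\sqrt{1-1/\kappa}$ (Theorem 3.4).

For example, let the errors be $N(0,\sigma^2)$ and let $f$ be bounded, and Lipschitz on $[0,1]$ ($s=1$, $r=\nu=0$). The classical rate is $(\log n)^{-1/2}$, whereas
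$$\mathcal R(0)\sim\frac{L\sigma}{\pi}\,\frac{\log\log n}{\sqrt{\log n}},\qquad \mathcal R(D)\asymp\frac{(\log\log n)^{1/3}}{\sqrt{\log n}}.$$

Limits refer to any sequence of problems, written with the index $n$, in which $M\to\infty$ while $s,r,\nu,L,B$ and the constant $A$ of (A2) stay fixed. The point $x$ and the error laws may vary. The letters $c,C$ denote positive constants, and $\mathcal S$ is the space of real Schwartz functions. We write $\tilde k(t)=\int e^{ity}k(y)dy$ and call the support of $\tilde k$ the spectrum of $k$.

## 2. Definition of $\hat g$

We assume throughout:

(A2) There are $A\ge1$ and a continuous nonincreasing function $I\ge0$ on $[0,\infty)$, with $I(0)>0$, such that $P(|Y_j|\le A)\ge\frac12$, each $\phi_j$ is $C^1$ on $|t|\ge A$, and
$$\sum_j|\phi_j(t)|^2\ge I(|t|)\ \ \text{for all }t,\qquad \sum_j\big(|\phi_j(t)|^2+|\phi_j'(t)|^2\big)\le A\,I(|t|-A)\ \ \text{for }|t|\ge A.$$

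For i.i.d. errors of the kinds named above one may take $I=\sum|\phi_j|^2$. The same is true for centred normal errors with arbitrary bounded variances.

Define $M$ by $I(M)=M^{2s+1}$, and put $Q=(s-r)\log M$. Let $q(u)=0$ for $u\le M$ and
$$q(u)=\min\Big\{\tfrac12\log\frac{I(M)}{I(u)},\ Q\Big\}\quad(u>M).$$
Let $M_*=\inf\{u:q(u)=Q\}\le\infty$ and
$$D=\frac2\pi\int\frac{dq(u)}u=\frac2\pi\int_M^\infty\frac{q(u)}{u^2}du,\qquad J=\frac2\pi\int\frac{dq(u)}{u^3}.$$
Then
$$M^2J\le D\le 2Q/(\pi M).\tag{2.1}$$

The estimator is built from a one-sided filter with gain about $e^{-q}$, and $D$ is essentially the delay of this filter. The link between gain and delay is classical (Paley and Wiener (1934), Bode (1945)). So is the use of such functions in Carleman's continuation formulas (see Aizenberg (1993)).

Take a bandwidth $h\to0$ with $b=Mh\ge4$, and put
$$\gamma=(D-x)/h,\qquad\lambda=J/h^3,\qquad\Lambda=1+\lambda+|\gamma|,\qquad a=A+1.$$
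The sign $+$ will refer to the estimator and the sign $-$ to the lower bound. Let $q_+=q$ and $q_-(u)=\min\{q(u-a),(s-r)\log(1/h)\}$. Fix a probability density $\omega\in C_c^\infty(1,2)$ and define the smooth even functions
$$p_\pm(t)=\int q_\pm\Big(h^{-1}\sqrt{(t^2\pm\xi)_+}\Big)\omega(\xi)d\xi .$$
By monotonicity,
$$q\big(h^{-1}\sqrt{t^2+1}\big)\le p_+(t)\le Q,\qquad 0\le p_-(t)\le q_-(|t|/h).\tag{2.2}$$
Also $p_+=0$ on $G_+=\{t^2\le b^2-2\}$, and $p_-=0$ on $\{t^2\le(b+ah)^2+1\}$, which contains $G_-=\{t^2\le b^2+1\}$.

For $\operatorname{Im}\zeta>0$ let
$$\Theta_\pm(\zeta)=\frac{2\zeta}\pi\int_0^\infty\frac{p_\pm(u)}{u^2-\zeta^2}du .$$
Its imaginary part is the Poisson integral of $p_\pm$. Hence $e^{i\Theta_\pm}$ and its reciprocal are bounded and analytic. For real $t$ put
$$\theta_\pm(t)=\Theta_\pm(t+i0)-tx/h,\qquad H_\pm=e^{i\theta_\pm}.$$
Then $|H_\pm|=e^{-p_\pm}$ and $H_\pm(-t)=\overline{H_\pm(t)}$. The Paley–Wiener theorem identifies the transforms of $L^2(0,\infty)$ with the Hardy space of the upper half-plane. It gives, for $k\in L^2$:

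(P+) If $k=0$ on $(-\infty,0)$, the function with transform $H_+\tilde k$ vanishes on $(-\infty,-x/h)$.

(P−) If $k=0$ on $(0,\infty)$, the function with transform $\tilde k/\overline{H_-}$ vanishes on $(-x/h,\infty)$.

**LEMMA 2.1.** *The functions $\theta=\theta_\pm$ are smooth. For large $M$, with constants depending only on $s$, $A$, $\omega$ and $j$,*

(i) $|\theta'(0)-\gamma|\le C(\lambda+b^{-1}\log b)$;

(ii) $\theta'(t)-\theta'(0)\ge(c\lambda-C)t^2$ *on* $G_\pm$;

(iii) $|(d/dt)^j(\theta(t)-\theta'(0)t)|\le C_j\lambda(1+|t|)^{N_j}$ *for all real $t$ and $j\ge0$.*

PROOF. The function $p_\pm$ is the mixture, under $\omega(\xi)d\xi\,dq_\pm(u)$, of the indicators of $|t|>U$, where $U=(h^2u^2\mp\xi)^{1/2}$. Hence on $G_\pm$
$$\theta_\pm'(t)+\frac xh=\frac2\pi\iint\frac U{U^2-t^2}\,\omega(\xi)d\xi\,dq_\pm(u).\tag{2.3}$$
Define $D_\pm,J_\pm$ from $q_\pm$ as $D,J$ were defined from $q$. The measure $dq_-$ arises from $dq$ by a shift of $a$ and the removal of mass at most $s\log b$. Thus
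$$0\le D-D_-\le(aD+s\log b)/M,\qquad J/8-sM^{-3}\log b\le J_-\le J .$$
In (2.3) we have $hu\ge4$. Therefore $\frac12\le U/(hu)\le2$ and $|U^{-1}-(hu)^{-1}|\le C(hu)^{-3}$, which gives (i). Part (ii) follows from $U/(U^2-t^2)-1/U\ge t^2/U^3$.

For (iii), note that $q_\pm(u)\le q(u)\le\frac\pi2Ju^3$ for $u\ge0$. Since $p=p_\pm$ is a convolution in the variable $t^2$, we get $|p^{(j)}(t)|\le C_j\lambda(1+|t|)^{j+3}$. The mixture representation gives $\int p(u)u^{-4}du\le C\lambda$. Now
$$\Theta(\zeta)-\Theta'(0)\zeta=\frac{\zeta^3}\pi\int_{-\infty}^\infty\frac{p(u)}{u^3(u-\zeta)}du .$$
Given $t$, split $p(u)/u^3$ by a smooth cut-off equal to $1$ on $|u-t|\le1$ and to $0$ on $|u-t|\ge2$. The Cauchy integral of the local part is smooth up to the real axis, and its $j$th derivative is bounded by a multiple of the $C^{j+1}$ norm of that part. The Cauchy integral of the rest is analytic near $t$, with $j$th derivative at $t$ at most $j!(1+|t|)\int p(u)u^{-4}du$ in modulus. This proves smoothness and (iii). ∎

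It follows that, with new constants,
$$e^{p_\pm}|H_\pm^{(j)}|+e^{-p_\pm}|(1/H_\pm)^{(j)}|\le C_j\Lambda^j(1+|t|)^{N_j}.\tag{2.4}$$

Call a sequence $\eta_n\in\mathcal S$ *negligible* if $\Lambda^N\eta_n\to0$ in $\mathcal S$ for every $N$. Call $k\in\mathcal S$ *visible* if there are $k_n\to k$ in $\mathcal S$, with spectra in $G_+$, such that the function with transform $\overline{H_+}\tilde k_n$ agrees on $(-\infty,0]$ with a negligible $\eta_n$. Call $k$ *hidden* if the same holds with $G_-$, $H_-$ and $[0,\infty)$.

Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. The derivatives of $t\mapsto\chi(t^2-d)$ have polynomial bounds independent of $d$.

**LEMMA 2.2.** (a) *Let $b\to\infty$, $\lambda\to0$ and $\gamma\to\gamma_0$, a finite limit. Then all members of $C_c^\infty(\gamma_0,\infty)$ are visible and all members of $C_c^\infty(-\infty,\gamma_0)$ are hidden.*

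(b) *Let $\Lambda\to\infty$ and let $k\in\mathcal S$ have compact spectrum $\Omega$. If eventually $\Omega\subset G_+$ and $\theta_+'\le-c\Lambda$ on $\Omega$, then $k$ is visible. If eventually $\Omega\subset G_-$ and $\theta_-'\ge c\Lambda$ on $\Omega$, then $k$ is hidden.*

PROOF. (a) Put $\tilde k_n(t)=\tilde k(t)\chi(t^2-b^2+3)$. Then $k_n\to k$ in $\mathcal S$, with spectrum in $G_+\subset G_-$. By Lemma 2.1 and (2.4), the function with transform $\overline{H_\pm}\tilde k_n$ tends to $k(\cdot+\gamma_0)$ in $\mathcal S$. To obtain $\eta_n$, multiply it by a fixed smooth cut-off equal to $1$ on the relevant half-line and to $0$ on the support of the limit. The product is negligible because $\Lambda$ is bounded.

(b) Take $k_n=k$. In the first case the function concerned is
$$\frac1{2\pi}\int\tilde k(t)e^{-i(ty+\theta_+(t))}dt .$$
For $y\le1$ and $t\in\Omega$ the phase is real and its derivative has modulus at least $c'(\Lambda+|y|)$. Its higher derivatives are $O(\Lambda)$. Repeated integration by parts shows that the function and each of its derivatives are $O((\Lambda+|y|)^{-N})$ on $y\le1$, for every $N$. Multiplying by $\chi(y)$ gives $\eta_n$. The second case is symmetric. ∎

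For a visible $k$, define
$$\tilde K_n=\tilde k_n-H_+\tilde\eta_n,\qquad \chi_n(t)=\chi(t^2+1-h^2M_*^2),$$
with $\chi_n=1$ if $M_*=\infty$. We estimate $g(x)$ by
$$\hat g(x)=\frac1{2\pi h^\nu}\int e^{-itx}\chi_n(ht)\tilde K_n(-ht)\psi_n(t)dt,\qquad \psi_n(t)=\frac{\sum_j\overline{\phi_j(t)}e^{itZ_j}}{\sum_j|\phi_j(t)|^2}.\tag{2.5}$$
The unbiased estimator $\psi_n$ of $\tilde f$ is that of Delaigle and Meister (2008). Where $\chi_n(t)\ne0$ we have $|t|/h<M_*$, so by (2.2)
$$I(|t|/h)\ge I(M)e^{-2p_+(t)}.\tag{2.6}$$
In particular (2.5) converges absolutely. It is real by symmetry.

## 3a. Bias and variance of $\hat g(x)$

For $k\in\mathcal S$ let $\beta(k)=\sup\{|v^{(\nu)}(0)-\int kv|:[v]_{\mathbb R}\le1\}$. By Taylor's formula this is finite if and only if
$$\int y^jk(y)dy=\nu!\,\delta_{j\nu},\qquad 0\le j\le m.\tag{3.1}$$
Let $\mathcal B_\tau$ consist of the $k\in\mathcal S$ with spectrum in $(-\tau,\tau)$. The moments in (3.1) are linearly independent on each of the spaces $\mathcal B_\tau$ and $C_c^\infty(\gamma_0,\infty)$. Each space therefore contains solutions of (3.1).

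**LEMMA 3.1.** *Suppose that all members of one of these spaces are visible, and let $k$ be a member satisfying (3.1). Suppose that $b\to\infty$, or that $b$ is constant and $I((1-\varepsilon)M)/I(M)\to\infty$ for every $\varepsilon\in(0,1)$. Then $k_n,\eta_n$ can be chosen so that, uniformly under* (A1),
$$|E[\hat g(x)]-g(x)|\le(L\beta(k)+o(1))h^{s-\nu},\qquad\operatorname{var}(\hat g(x))=o(h^{2(s-\nu)}).$$

PROOF. By (2.4), $K_n\to k$ in $\mathcal S$. Since $|H_+|=1$ on $G_+$, we have $\tilde K_n=H_+(\overline{H_+}\tilde k_n-\tilde\eta_n)$. By (P+), $K_n$ vanishes on $(-\infty,-x/h)$.

Choose $m+1$ members of the space whose matrix of moments is the identity. The map $(k_n,\eta_n)\mapsto K_n$ is linear. By adding $o(1)$ multiples of the pairs belonging to these members, we can make $K_n$ satisfy (3.1) exactly. Then $\beta(K_n)\le\beta(k)+\int|y|^s|K_n-k|=\beta(k)+o(1)$.

Let $K_n^\sharp$ have transform $(1-\chi_n)\tilde K_n$. By Parseval's formula,
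$$h^\nu E[\hat g(x)]=\int\big(K_n(y)-K_n^\sharp(y)\big)f(x+hy)dy .$$
On the support of $1-\chi_n$ we have $\tilde k_n=0$ and, by (2.2), $p_+=Q$. Thus $e^QK_n^\sharp\to0$ in $\mathcal S$, by (2.4). All moments of $K_n^\sharp$ vanish, and $f(x+hy)$ differs from a polynomial in $y$ by at most $C|hy|^r$. So $K_n^\sharp$ contributes $o(M^{r-s}h^r)=o(h^s)$.

Extend $f$ from $[0,1]$ to a $C^m$ function $f^*$ whose $m$th derivative is constant on each remaining half-line. Then $[f^*]_{\mathbb R}\le L$ and $|f^*(z)|\le C(1+|z|)^m$. The product $K_n(y)(f-f^*)(x+hy)$ vanishes for $y<1/(2h)$, so its integral is $o(h^s)$. Finally,
$$\Big|\int K_n(y)f^*(x+hy)dy-h^\nu g(x)\Big|\le Lh^s\beta(K_n).$$
This proves the bias bound.

Each $Z_j$ has a density bounded by $B$. Independence, Plancherel's formula and (2.6) give
$$\operatorname{var}(\hat g(x))\le\frac B{2\pi h^{2\nu+1}}\int\frac{|\chi_n\tilde K_n|^2}{I(|t|/h)}dt\le\frac{Ch^{2(s-\nu)}}{b^{2s+1}}\Big\{\int|\tilde\eta_n|^2+\int_{G_+}|\tilde k_n|^2\frac{I(M)}{I(|t|/h)}dt\Big\}.$$
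The last ratio is at most $1$, which suffices if $b\to\infty$. Under the alternative hypothesis it tends to $0$ uniformly on $G_+$. ∎

## 3b. A lower bound for all estimators

We use two hypotheses close to a heavy-tailed density, as in Fan (1991). The perturbation is made large to the left of the origin, in such a way as to conceal a prescribed shape on the right.

**LEMMA 3.2.** *Let $h\to0$ and $v=v_1+v_2$, with $v_1,v_2\in\mathcal S$ and $[v]_{[-x/h,\infty)}\le1$ eventually. Suppose that $v_1$ is hidden, that $\tilde v_2$ vanishes near $0$, and that*
$$h^{2s+1}\int|\tilde v_2(t)|^2I(|t|/h-a)dt\to0.\tag{3.2}$$
*Then $\mathcal R(x)\ge(L|v^{(\nu)}(0)|-o(1))h^{s-\nu}$. If $v_1=0$, the restriction $b\ge4$ is not needed.*

PROOF. Let $v_{1,n}$ and $\eta_n$ be the sequences showing that $v_1$ is hidden. Put $\chi_n^0(t)=\chi(t^2-(b+ah)^2)$ and define $\delta\in\mathcal S$ by
$$\tilde\delta=(1-\chi_n^0)\,\tilde\eta_n/\overline{H_-}+\tilde v_2 .$$
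If $v_1=0$, put $\delta=v_2$. We need three properties of $\delta$.

*First, $\delta$ agrees on $[-x/h,\infty)$ with a function tending to $v$ in $\mathcal S$.* By (P−), the function with transform $\tilde\eta_n/\overline{H_-}$ equals $v_{1,n}$ there. The function with transform $\chi_n^0\tilde\eta_n/\overline{H_-}$ tends to $0$ in $\mathcal S$ by (2.4), because $p_-=0$ on the support of $\chi_n^0$.

*Second, $\sup|\delta^{(j)}|=o(h^{r-s})$ for each $j$.* This follows from $|1/H_-|\le h^{r-s}$ and $\eta_n\to0$.

*Third, (3.2) holds with $\delta$ in place of $v_2$.* On the support of $1-\chi_n^0$ we have $|t|/h-a\ge M$, so $I(|t|/h-a)\le I(M)e^{-2p_-(t)}$ by (2.2). The first term of $\tilde\delta$ therefore contributes at most
$$b^{2s+1}\int_{|t|\ge b}|\tilde\eta_n|^2\le\int|t|^{2s+1}|\tilde\eta_n|^2\to0 .$$

Fix $0<L'<L$ and $w\in\mathcal S$ with $|w|\le w(0)=1$ and spectrum in $[-1,1]$. Let
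$$\Delta(z)=L'h^s\,w(z-x)\,\delta((z-x)/h).$$
By the first property, $[\Delta]_{[0,1]}\le L$ eventually and $\Delta^{(\nu)}(x)=L'h^{s-\nu}(v^{(\nu)}(0)+o(1))$. By the second, $\sup(1+z^2)|\Delta(z)|\to0$ and $\sup|\Delta^{(j)}|=o(h^{r-j})$ for every $j$. Interpolation gives $\|\Delta\|_r\to0$. Also
$$\tilde\Delta(t)=\frac{L'h^{s+1}}{2\pi}e^{itx}\int\tilde w(t-u)\tilde\delta(hu)du.\tag{3.3}$$
Since $\tilde\delta$ vanishes on a fixed neighbourhood of $0$, eventually $\tilde\Delta=0$ on $[-a,a]$. In particular $\int\Delta=0$.

Fix a smooth density $f_0$, constant on $[0,1]$, with $\|f_0\|_r\le B/2$ and $f_0(z)\ge c/(1+z^2)$. Eventually $f_0\pm\Delta$ are densities satisfying (A1). Under $f_0$ each $Z_j$ has density at least $c'/(1+z^2)$, since $P(|Y_j|\le A)\ge\frac12$. Consider the chi-square divergence of the law of $Z_j$ under $f_0\pm\Delta$ from its law under $f_0$. By Plancherel's formula and (A2), the sum of these divergences is at most
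$$C\sum_j\int\big(|\tilde\Delta\phi_j|^2+|(\tilde\Delta\phi_j)'|^2\big)\le C\int\big(|\tilde\Delta|^2+|\tilde\Delta'|^2\big)I(|t|-A)dt .$$
By (3.3) and the Cauchy–Schwarz inequality, $|\tilde\Delta(t)|^2+|\tilde\Delta'(t)|^2\le Ch^{2s+2}\int_{t-1}^{t+1}|\tilde\delta(hu)|^2du$. As $I$ is nonincreasing, the third property shows that the sum tends to $0$.

The two joint densities $\pi_\pm$ of the sample therefore satisfy $\int\min(\pi_+,\pi_-)\to1$. For any estimator, the average of its two mean square errors is at least $\Delta^{(\nu)}(x)^2\int\min(\pi_+,\pi_-)$. Now let $L'\uparrow L$. ∎

## 3c. Order of the minimax risk

Put
$$\rho(x)=\frac1M+(D-x)_++\Big(\frac J{|D-x|+J^{1/3}}\Big)^{1/2},$$
the last term being $0$ if $J=0$. That term is at most $J^{1/3}$, and $J^{1/3}\le M^{-1}+D$ by (2.1). Hence $\rho\to0$ uniformly and $\rho(0)\asymp M^{-1}+D$. Also $\rho(x)\le2/M$ for $x\ge2D$.

**THEOREM 3.1.** *Let* (A2) *hold. There are $c,C,M_0$, depending only on $s,r,\nu,L,B,A$, such that for $M\ge M_0$ and all $0\le x\le\frac12$,*
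$$c\,\rho(x)^{s-\nu}\le\mathcal R(x)\le C\rho(x)^{s-\nu}.$$

PROOF. Suppose the upper bound fails. Then $\mathcal R/\rho^{s-\nu}\to\infty$ along a sequence of problems with $M\to\infty$. Choose $h\to0$ with $h/\rho\to\infty$ and $\mathcal R/h^{s-\nu}\to\infty$. Then $b\to\infty$, $\limsup\gamma\le0$ and $\lambda\le o(1)(|\gamma|+\lambda^{1/3})$. The last relation gives $\lambda=o(1+|\gamma|)$.

Pass to a subsequence on which $\gamma$ has a limit $\gamma_0\ge-\infty$. If $\gamma_0$ is finite, then $\lambda\to0$, and all of $C_c^\infty(\gamma_0,\infty)$ is visible by Lemma 2.2(a). If $\gamma_0=-\infty$, then $\Lambda\sim|\gamma|$, and Lemma 2.1 gives $\theta_+'=\gamma+O(1+\lambda)\le-\Lambda/2$ on $[-1,1]$. All of $\mathcal B_1$ is then visible by Lemma 2.2(b). In both cases Lemma 3.1 gives $\mathcal R=O(h^{s-\nu})$, a contradiction.

Suppose the lower bound fails, so that $\mathcal R/\rho^{s-\nu}\to0$ along a sequence with $M\to\infty$. On a subsequence one of three cases occurs.

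*Case 1: $M\rho$ is bounded.* Choose $h=o(\rho)$ with $\mathcal R=o(h^{s-\nu})$. Then $b\to0$. Take $v=v_2$ with spectrum in $1\le|t|\le2$. The expression in (3.2) is $O(b^{2s+1})$, so (3.2) holds.

*Case 2: $(D-x)/(M^{-1}+J^{1/3})\to+\infty$.* Take $h=D-x$. Then $h\sim\rho$, $b\to\infty$, $\lambda\to0$ and $\gamma=1$. Any $v=v_1\in C_c^\infty(-1,1)$ is hidden.

*Case 3: $M\rho\to\infty$ and $D-x\le C(M^{-1}+J^{1/3})$.* Then $\rho=O(M^{-1}+J^{1/3})$, and hence $\rho=O(J^{1/3})$. The last term of $\rho$ has the order of $\rho$. This is clear when $x\ge D$, and when $x<D$ it follows from $D-x=O(J^{1/3})$. Choose $h=o(\rho)$ with $b\to\infty$ and $\mathcal R=o(h^{s-\nu})$. Then $\lambda/(|\gamma|+\lambda^{1/3})\to\infty$, so $\lambda\to\infty$, $\gamma=o(\lambda)$ and $\Lambda\sim\lambda$. By Lemma 2.1(i) and (ii), there is a constant $t_0$ such that eventually $\theta_-'\ge\lambda$ on $t_0\le|t|\le2t_0$. Any $v=v_1$ with spectrum in this set is hidden.

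In each case $v$ can be chosen with $v^{(\nu)}(0)\ne0$ and $[v]_{\mathbb R}\le1$. Lemma 3.2 then contradicts $\mathcal R=o(h^{s-\nu})$. ∎

REMARK 3.1. For the upper bound, the first condition of (A1) can be weakened to $|f(z)-P(z)|\le L|z-x|^s$ on $[0,1]$, where $P$ is a polynomial of degree at most $m$ and $g(x)=P^{(\nu)}(x)$. In Lemma 3.1 take $f^*=P$ off $[0,1]$ and replace $\beta(k)$ by $\int|y|^s|k|$. The theorem thus holds for this larger class too. For $x=0$ and $m=\nu$ it covers, after reflection, bounded densities satisfying the condition of Blum and Susarla (1977) with $\alpha\le1$. Without errors $I=n$ and $D=J=0$, and we recover the familiar mean square rate $n^{-2\alpha/(2\alpha+2\nu+1)}$.

We can now say when one-sided smoothness gives the same rate as two-sided smoothness.

**THEOREM 3.2.** *Let the errors be i.i.d. with a fixed characteristic function $\phi$. Suppose that $|\phi|$ is positive and nonincreasing on $[0,\infty)$, and that* (A2) *holds with $I=n|\phi|^2$. Then $\mathcal R(0)=O(\mathcal R(\frac12))$ as $n\to\infty$ if and only if $\inf_{t>0}|\phi(2t)/\phi(t)|>0$.*

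PROOF. Here $M=M_n\uparrow\infty$, and Theorem 3.1 gives $\mathcal R(0)/\mathcal R(\frac12)\asymp(1+MD)^{s-\nu}$. If the infimum is positive, then $q(2^jM)\le Cj$, so $MD$ is bounded.

Conversely, $MD\ge q(4M)/(2\pi)$ and $Q\to\infty$. So if $MD$ is bounded, then $|\phi(M_n)/\phi(4M_n)|$ is bounded. The equation defining $M_n$ gives $M_{n+1}\le2M_n$. Every large $t$ therefore lies in some $[M_n,2M_n]$, and there $|\phi(t)/\phi(2t)|\le|\phi(M_n)/\phi(4M_n)|$. ∎

REMARK 3.2. The interior rate $M^{\nu-s}$ is the one found by Fan (1991) and, for non-identical errors, by Delaigle and Meister (2008). The boundary corrections of Zhang and Karunamuni (2000, 2009) concern a density known to vanish beyond an endpoint. That is a smaller model, to which our lower bounds do not apply. Neumann (1997) and Delaigle and Gijbels (2006) estimate the location of a jump. The loss found here requires no jump, since it occurs for every $r<s$.

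## 3d. Exact constants

**THEOREM 3.3.** *Let* (A2) *hold, with $MD\to\infty$ and $\limsup x/D<1$. Then*
$$\mathcal R(x)\sim L\,\frac{\Gamma(\alpha+1)}{\Gamma(s-\nu+1)}\,(D-x)^{s-\nu}.$$

PROOF. Denote the ratio of gamma functions by $c_1$, and take $h=D-x$. Then $\gamma=1$, $b\to\infty$ and $\lambda\le D/(hb^2)\to0$. Also $x/h$ is bounded, say by $y_0$. Lemma 2.2(a) applies with $\gamma_0=1$.

Let $\varphi\in C_c^\infty(1,1+\varepsilon)$ be a probability density. Integration by parts gives $k\in C_c^\infty(1,\infty)$ such that
$$\int kv=\int\varphi(y)\sum_{j=\nu}^m\frac{(-y)^{j-\nu}}{(j-\nu)!}v^{(j)}(y)\,dy .$$
If $[v]_{\mathbb R}\le1$, the sum differs from $v^{(\nu)}(0)$ by at most $c_1y^{s-\nu}$. Hence $\beta(k)\le c_1(1+\varepsilon)^{s-\nu}$, and Lemma 3.1 gives the upper bound.

The function $v_0(y)=\Gamma(\alpha+1)(1-y)_+^s/\Gamma(s+1)$ has $[v_0]_{\mathbb R}=1$ and $|v_0^{(\nu)}(0)|=c_1$. Shift it slightly to the left, mollify it, and cut it off smoothly to the left of $-y_0-1$. This gives $v\in C_c^\infty(-\infty,1)$ with $[v]_{[-y_0,\infty)}\le1$ and $|v^{(\nu)}(0)|\ge c_1-\varepsilon$. Since $v$ is hidden, Lemma 3.2 gives the lower bound. ∎

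For points beyond $D$ we assume that the errors are supersmooth, in the following sense.

(A3) For every $\varepsilon\in(0,1)$, $\ I((1-\varepsilon)M)/I(M)\to\infty$ and $M^{2s}I((1+\varepsilon)M)/I(M)\to0$.

This holds for i.i.d. errors with a fixed normal or symmetric stable law. Let $F=\inf\{\beta(k):k\in\mathcal B_1\}$. The next lemma is a duality of the kind familiar from optimal recovery; compare Donoho and Liu (1991).

**LEMMA 3.3.** *$F$ is the supremum of $v^{(\nu)}(0)$ over the bounded $v$ with $[v]_{\mathbb R}\le1$ and spectrum in $|t|\ge1$. The supremum is unchanged if $v$ is restricted to $\mathcal S$.*

PROOF. Such a $v$ is orthogonal to $\mathcal B_1$, so $v^{(\nu)}(0)\le F$.

Let $\mathcal V$ be the set of $v$ with $[v]_{\mathbb R}\le1$ and $v^{(j)}(0)=0$ for $j\le m$. It is convex and compact under locally uniform convergence. Its members satisfy $|v(y)|\le|y|^s$, so $v\mapsto\int kv$ is continuous on it. For $k\in\mathcal B_1$ satisfying (3.1) we have $\beta(k)=\max_{\mathcal V}\int kv$. The minimax theorem for a bilinear function on two convex sets, one of them compact (Sion (1958)), gives $v_0\in\mathcal V$ with $\inf_k\int kv_0=F$.

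A linear function bounded below on an affine space is constant there. So on $\mathcal B_1$ the functional $\int kv_0$ depends only on the moments in (3.1). It equals $\int kP$ for a polynomial $P$ of degree at most $m$ with $P^{(\nu)}(0)=F$. Then $v=P-v_0$ is orthogonal to $\mathcal B_1$, with $[v]_{\mathbb R}\le1$ and $v^{(\nu)}(0)=F$.

Take $k\in\mathcal B_1$ with $\tilde k=1$ near $0$. Then $v(z)=\int k(y)(v(z)-v(z+y))dy$, so $v$ is bounded, by Taylor's formula. Mollify $v$, which makes all its derivatives bounded, and multiply by $w(\varepsilon y)$, with $w$ as in Lemma 3.2. The product is in $\mathcal S$, has seminorm at most $1+O(\varepsilon^\alpha)$, and has spectrum in $|t|\ge1-\varepsilon$. A dilation and a normalization complete the proof. ∎

Thus $0<F<\infty$. For integer $s$, the sharp Bohr–Favard inequality (see Hörmander (1954)) identifies $F$ with the Favard constant of order $s-\nu$. This is $\pi/2$ when $s-\nu=1$.

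**THEOREM 3.4.** *Let* (A2) *and* (A3) *hold. Then*
$$D\sim\frac{2(s-r)}\pi\frac{\log M}M,\qquad\mathcal R(D)\asymp\Big(\frac{(\log M)^{1/3}}M\Big)^{s-\nu}.$$
*If $x/D\to\kappa\in(1,\infty)$, then*
$$\mathcal R(x)\sim LF\big(M\sqrt{1-1/\kappa}\big)^{\nu-s}.$$

PROOF. By (A3), $M_*/M\to1$, and $dq$ has mass $Q$, carried by $[M,M_*]$. Hence $D\sim2Q/(\pi M)$ and $J\sim D/M^2$. Theorem 3.1 now gives the order of $\mathcal R(D)$.

For the last assertion put $\tau_0=\sqrt{1-1/\kappa}$ and fix $\tau\in(0,1)$ with $\tau\ne\tau_0$. Take $h=b/M$, where $b$ is a constant so large that $\tau b\in G_+$. Then $\Lambda\asymp Q\to\infty$. Both measures $dq_\pm$ have mass asymptotic to $Q$ and are carried by $[M,M_*+a]$. By (2.3),
$$\frac{\pi b}{2Q}\,\theta_\pm'(\tau b)\to\int\frac{b\sqrt{b^2\mp\xi}}{b^2(1-\tau^2)\mp\xi}\,\omega(\xi)d\xi-\kappa .$$
As $b\to\infty$ the right side tends to $(1-\tau^2)^{-1}-\kappa$. Fix $b$ so large that it has the sign of $\tau-\tau_0$. By (2.3), $\theta_\pm'$ is even and nondecreasing in $|t|$ on $G_\pm$.

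Let $\tau<\tau_0$. By Lemma 2.2(b), all of $\mathcal B_{\tau b}$ is visible. By dilation, the infimum of $\beta$ on this space is $F(\tau b)^{\nu-s}$. Lemma 3.1 gives
$$\limsup M^{s-\nu}\mathcal R(x)\le LF\tau^{\nu-s}.$$

Let $\tau>\tau_0$. Lemma 3.3 and a dilation give $v\in\mathcal S$ with $[v]_{\mathbb R}\le1$, spectrum in $|t|\ge\tau b$, and $v^{(\nu)}(0)\ge(F-\varepsilon)(\tau b)^{\nu-s}$. Put $\tilde v_1(t)=\tilde v(t)\chi(2t^2-2b^2-1)$ and $v_2=v-v_1$. The spectrum of $v_1$ lies in $G_-\cap\{|t|\ge\tau b\}$, so $v_1$ is hidden by Lemma 2.2(b). The spectrum of $v_2$ lies in $t^2\ge b^2+\frac12$, so (A3) gives (3.2). By Lemma 3.2,
$$\liminf M^{s-\nu}\mathcal R(x)\ge L(F-\varepsilon)\tau^{\nu-s}.$$

Let $\varepsilon\to0$, and let $\tau\to\tau_0$ from each side. ∎

REMARK 3.3. For $N(0,\sigma^2)$ errors with $\sigma$ fixed, $M\sim\sigma^{-1}\sqrt{\log n}$. Theorems 3.3 and 3.4 give
$$\mathcal R(0)\sim L\,\frac{\Gamma(\alpha+1)}{\Gamma(s-\nu+1)}\Big(\frac{(s-r)\,\sigma\log\log n}{\pi\sqrt{\log n}}\Big)^{s-\nu}.$$
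The constant depends on the order of smoothness $r$ assumed on the other side of the origin, but not on $B$. As in the sharp results of Butucea and Tsybakov (2008), which concern globally smooth densities, the bias dominates the variance.

## 4. Concluding remarks

The relative loss can be larger when the errors are small. For $N(0,\sigma_n^2)$ errors with $\sigma_n$ bounded,
$$D=\frac2\pi\sigma_n^2\Big(\sqrt{M^2+2Q/\sigma_n^2}-M\Big).$$
Take $\sigma_n=n^{-1/(2s+1)}$. Then $M\asymp1/\sigma_n$, so the error-free rate holds at fixed interior points. But $D\asymp\sigma_n\sqrt{\log n}$, so by Theorem 3.3 every estimator loses a factor of order at least $(\log n)^{(s-\nu)/2}$ at the origin.

All our upper bounds come from the linear estimators (2.5). These do not involve $L$ or $B$, but they use $s$, $r$ and the location of the point at which the smoothness changes. We have not treated adaptation to these quantities. Condition (A2) excludes i.i.d. errors, such as uniform ones, whose characteristic function has isolated zeros. When $x/D\to1$, Theorem 3.1 gives the order of the risk, but we have not determined its constant.
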